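# WHAT LOCAL SEARCH IS WORTH IN PARTICLE FILTERING: MINIMAX QUERY RATES FOR RELIABLE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LS-N-IPS filter of Torma and Szepesvári calls an operator that maximizes the likelihood over a ball. The smallest worst-case, time-uniform error that any filter can reach with $N$ such calls per step is determined here up to constant factors. The state lives on the $d$-dimensional torus, its transition density is bounded above and below, and only queries are counted as cost. For arbitrary likelihoods whose peaks have width at least $\delta$, the error is of order $\min\{1,\delta^{-d/2}/N+N^{-1/2}\}$. For unknown $C^r$ sensors with $m$ outputs, Gaussian noise of size $\delta$ and data drawn from the model, the minimax error is found both with and without search. A small fixed error then takes on the order of $\delta^{-kd/(d+rk)}$ queries, where $k=m$ without search and $k=\min(m,d)$ with it. So for smooth sensors, search improves the rate exactly when there are more measurements than state variables.

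**Keywords:** Particle filter, N-IPS, Local search, Query complexity, Minimax rate

## 1. INTRODUCTION

Accurate sensors make particle filtering expensive. The N-Interacting Particle System (N-IPS) filter (Del Moral, 1998) places its particles before it sees the observation. If the likelihood has peaks of width $\delta$ in $d$ dimensions, it may need $\delta^{-d}$ particles to hit one.

Torma and Szepesvári (2001) proposed to move each predicted particle to the most likely point within a distance $\lambda$. Their experiments showed a large gain for this algorithm, called LS-N-IPS. Their theorem does not account for the gain. It needs the likelihood to be bounded above and below, it deteriorates as the peaks sharpen, and it treats the search only as a source of bias. This leaves open how much a search can save, for which sensors, and how long it should be.

In this article we answer these questions by upper and lower bounds, the lower bounds being valid for all algorithms. We keep the two-sided bound on the transition density and drop the bounds on the likelihood. The likelihood may change at every step and is known only through queries. An exact search over a ball counts as one query, as does an evaluation. Other computation is free.

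The table gives the order of the number of queries per step that is necessary and sufficient for a small fixed error, uniformly in time, as $\delta\to0$.

| Observation model | Evaluations only | With search |
|---|---|---|
| Peaks of width at least $\delta$, arbitrary data | $\delta^{-d}$, up to a logarithmic factor | $\delta^{-d/2}$ |
| $C^r$ sensor, $m\le d$ outputs, Gaussian noise, model data | $\delta^{-md/(d+rm)}$ | $\delta^{-md/(d+rm)}$ |
| The same with $m>d$ | $\delta^{-md/(d+rm)}$ | $\delta^{-d/(r+1)}$ |

In the first row, a filter that uses a single search length can reach the optimum only if that length is of order $\sqrt\delta$. In the last row, the bound with search has constants independent of $m$, so it covers images with any number of pixels.

Section 2 describes the query model and an algorithm, and Section 3 bounds its error uniformly in time. Section 4 treats arbitrary likelihoods and Section 5 smooth sensors. Earlier work is discussed in Section 6, and Section 7 concludes.

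## 2. THE SG-N-IPS ALGORITHM

Let $\mathcal X$ be the torus $\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$. The state is a Markov chain with known initial law $\pi_0$ and known transition density $K$. We assume throughout that, for some $\varepsilon>0$,

$$\varepsilon\le K(x,z)\le 1/\varepsilon. \tag{1}$$

An example is $X_{t+1}=f(X_t)+W_t \bmod 1$, with any measurable $f$ and nondegenerate Gaussian $W_t$. The likelihood $g_t(x)=g(Y_t|x)$ is continuous and positive. Writing $\mu K(z)=\int\mu(dx)K(x,z)$, the posterior is

$$\pi_t(dx)\propto g_t(x)\,\pi_{t-1}K(x)\,dx .$$

We write $\mu(F)=\int F\,d\mu$, and $|\cdot|$ for the Euclidean norm.

A *query* at time $t$ is a pair $(x,\lambda)$ with $0\le\lambda\le1/2$. It returns the point

$$S_\lambda(x)=\operatorname{argmax}\{g_t(\tilde x):\|\tilde x-x\|_\infty\le\lambda\}$$

and the value of $g_t$ there. Among several maximizers the one nearest to $x$ in $\|\cdot\|_\infty$ is returned, and remaining ties are broken lexicographically in $\tilde x-x$. A query is an *evaluation* if $\lambda=0$, and a *search* otherwise.

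A *filter with budget $N$* makes at most $N$ queries in each step and outputs an estimate $T_t$ of $\pi_t(F)$. Here $F$ is a given measurable function with $|F|\le1$. The filter may be adaptive and randomized, and its memory is unlimited.

Our upper bounds come from the following search-guided N-IPS algorithm (SG-N-IPS) with $N$ particles.

(1) Initialization:

- Divide $\mathcal X$ into $L^d$ equal cubic cells, where $L=\lfloor N^{1/d}\rfloor$. Put $p_1=\pi_0K$.

(2) For $t=1,2,\ldots$:

- Make a fixed set of queries in each cell. From the answers and $Y_t$ build a *guide* $q_t>0$ and a *control* $\hat g_t\ge0$, both bounded, with $q_t$ bounded away from zero.
- Draw $Z^{(1)},\ldots,Z^{(N)}$ independently from the density proportional to $p_tq_t$.
- Evaluate $g_t$ at these points and put $w^{(i)}=(g_t-\hat g_t)(Z^{(i)})/q_t(Z^{(i)})$.
- Define the signed measure $\xi_t$ by
$$\xi_t(\phi)=\int\phi\,\hat g_tp_t+\Big(\int p_tq_t\Big)\frac1N\sum_{i=1}^Nw^{(i)}\phi(Z^{(i)}).$$
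- Put $\pi_t^N=\xi_t/\xi_t(1)$, or the uniform law if $\xi_t(1)\le0$.
- Let $T_t$ be $\pi_t^N(F)$ truncated to $[-1,1]$, and let $p_{t+1}(z)$ be $\pi_t^NK(z)$ truncated to $[\varepsilon,1/\varepsilon]$.

The *basic choice* makes one search of length $1/(2L)$ from the centre of each cell $Q$. This gives $G_Q=\max_{\bar Q}g_t$, and we put

$$q_t=G_Q\ \text{ on }Q,\qquad \hat g_t=0. \tag{2}$$

Whenever $\hat g_t=0$, the weights are positive and the truncations have no effect. The choice $q_t=1$, $\hat g_t=0$ gives N-IPS.

An example shows why the search is used to guide the particles rather than to move them. Let $d=1$ and $K=1$. Let the likelihood have two distant Gaussian peaks of height one and widths $\delta$ and $2\delta$, so that their posterior masses are in the ratio $1:2$. If $\delta\ll\lambda\ll1$, LS-N-IPS moves a fraction $2\lambda$ of its particles to the top of each peak. For large $N$ it gives the two peaks nearly equal masses.

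With (2) and cells of width $2\lambda$, the weights restore the correct ratio. The cost is about $1/\lambda$ searches and $\lambda/\delta$ particles, and this is smallest for $\lambda\approx\sqrt\delta$.

## 3. UNIFORM CONVERGENCE OF SG-N-IPS

The quality of the guide and the control is measured by

$$\sigma_t=\Big(\int q_t\ \int\frac{(g_t-\hat g_t)^2}{q_t}\Big)^{1/2}\Big/\int g_t .$$

This number does not depend on the particles.

**Theorem 3.1.** *Assume (1) and fix the observations. For all $t\ge1$ and $N\ge1$,*

$$E|T_t-\pi_t(F)|\le\frac1{\sqrt N}\Big(8\varepsilon^{-2}\sigma_t+16\varepsilon^{-6}\sum_{s=1}^{t-1}(1-\varepsilon^2)^{t-s-1}\sigma_s\Big). \tag{3}$$

*The coefficients of $\sigma_1,\ldots,\sigma_t$ in the bracket sum to at most $24\varepsilon^{-8}$.*

*Proof.* Put $\gamma_s=g_sp_s\,dx$ and $\mu_s=\gamma_s/\gamma_s(1)$. Given the earlier particles, $\xi_s(\phi)$ has mean $\gamma_s(\phi)$. Its variance is at most

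$$\frac{\|\phi\|_\infty^2}{N}\int p_sq_s\int p_s\frac{(g_s-\hat g_s)^2}{q_s}\le\frac{\|\phi\|_\infty^2}{N}\,\varepsilon^{-4}\sigma_s^2\,\gamma_s(1)^2 .$$

Let $\phi$ take values in a closed interval of length $\ell$. Put $v=\mu_s(\phi)$, and let $\hat v$ be $\pi^N_s(\phi)$ truncated to that interval. If $\xi_s(1)\ge\gamma_s(1)/2$, then

$$|\hat v-v|\le2|(\xi_s-\gamma_s)(\phi-v)|/\gamma_s(1).$$

Otherwise $|\hat v-v|\le\ell\le2\ell\,|(\xi_s-\gamma_s)(1)|/\gamma_s(1)$. Hence

$$E|\hat v-v|\le4\ell\,\varepsilon^{-2}\sigma_s/\sqrt N. \tag{4}$$

With $s=t$ and $\phi=F$, this bounds $E|T_t-\mu_t(F)|$ by the first term of (3).

Let $\Psi_{s,t}$ be the exact filtering map from time $s$ to time $t$, and let $\|\cdot\|$ be the total variation norm. For positive measures $\alpha,\alpha'$,

$$\big\|\alpha/\alpha(1)-\alpha'/\alpha'(1)\big\|\le2\|\alpha-\alpha'\|/\alpha(1). \tag{5}$$

Applying (4) to $\phi=K(\cdot,z)$ gives $E|p_{s+1}(z)-\mu_sK(z)|\le4\varepsilon^{-3}\sigma_s/\sqrt N$ for every $z$. So by (5),

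$$E\|\mu_{s+1}-\Psi_{s,s+1}\mu_s\|\le\frac{2\int g_{s+1}E|p_{s+1}-\mu_sK|}{\varepsilon\int g_{s+1}}\le\frac{8\varepsilon^{-4}\sigma_s}{\sqrt N}. \tag{6}$$

These errors are forgotten geometrically, by the argument of Del Moral and Guionnet (2001). Put $\beta_t=1$ and $\beta_{j-1}(x)=\int K(x,z)g_j(z)\beta_j(z)\,dz$. By (1), $\sup\beta_s\le\varepsilon^{-2}\inf\beta_s$. The measure $\Psi_{s,t}\mu$ is obtained from $\beta_s\mu/\mu(\beta_s)$ by applying the Markov kernels

$$K(x,z)g_j(z)\beta_j(z)\,dz/\beta_{j-1}(x),\qquad j=s+1,\ldots,t.$$

Each of them dominates $\varepsilon^2$ times a probability measure that does not depend on $x$. Together with (5), this gives

$$\|\Psi_{s,t}\mu-\Psi_{s,t}\mu'\|\le2\varepsilon^{-2}(1-\varepsilon^2)^{t-s}\|\mu-\mu'\|. \tag{7}$$

Since $\mu_1=\pi_1$,

$$\mu_t-\pi_t=\sum_{s=1}^{t-1}\big(\Psi_{s+1,t}\mu_{s+1}-\Psi_{s+1,t}\Psi_{s,s+1}\mu_s\big).$$

Now (6) and (7) give the second term of (3). □

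## 4. RESULTS FOR ARBITRARY LIKELIHOODS

For $0<\delta\le1/2$, let $\mathcal G_\delta$ be the set of continuous positive functions on $\mathcal X$ such that

$$g(x)^2\le e\,g(x+u)\,g(x-u)\qquad\text{for all }x\text{ and all }\|u\|_\infty\le\delta. \tag{8}$$

This is what we mean by peaks of width at least $\delta$. It holds if $\log g$ is $1/(2\delta)$-Lipschitz for $\|\cdot\|_\infty$, or if the Hessian of $\log g$ is at least $-I/(d\delta^2)$. Inequality (8) is preserved by suprema and, by Cauchy–Schwarz, by sums. So $\mathcal G_\delta$ contains the clutter likelihoods made of a constant and any number of Gaussian peaks with standard deviation at least $\sqrt d\,\delta$.

Define the minimax error, with the infimum taken over all filters with budget $N$, by

$$\mathcal R(N,\delta)=\sup_{|F|\le1}\ \inf\ \sup_{g_1,g_2,\ldots\in\mathcal G_\delta}\ \sup_{t\ge1}E|T_t-\pi_t(F)| .$$

In this section the positive constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $\varepsilon$.

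**Theorem 4.1.** *For every $\pi_0$, every $K$ satisfying (1), and all $N\ge1$ and $0<\delta\le1/2$,*

$$\mathcal R(N,\delta)\asymp\min\Big\{1,\ \frac{\delta^{-d/2}}{N}+\frac1{\sqrt N}\Big\}.$$

*The rate is attained by SG-N-IPS with the choice (2). The lower bound already holds for $F(x)=x_1$.*

*Proof of the upper bound.* By (8), $g(x)\le\sqrt e\,(g(x+u)+g(x-u))/2$. Averaging over $u$ gives

$$g(x)\le\sqrt e\,(2\delta)^{-d}\int_{\|z-x\|_\infty\le\delta}g(z)\,dz. \tag{9}$$

Apply this at the maximizer of each cell. A point $z$ is within distance $\delta$ of at most $(2\delta L+2)^d$ cells, so

$$\int q_t=L^{-d}\sum_QG_Q\le\sqrt e\,\Big(1+\frac1{\delta L}\Big)^d\int g_t .$$

Since $g_t\le q_t$, we get $\sigma_t^2\le\int q_t/\int g_t\le C(1+\delta^{-d}/N)$, and Theorem 3.1 applies. The algorithm makes at most two queries per particle, so we run it with $\lfloor N/2\rfloor$ particles. The error never exceeds 2, and the case $N=1$ is trivial. □

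For N-IPS, (9) gives $\sigma_t^2\le C\delta^{-d}$, and hence an error bound $C\delta^{-d/2}/\sqrt N$. So, as long as $N\le\delta^{-d}$, a budget of $N$ with search gives the guarantee that N-IPS has with $N^2$ particles.

All our lower bounds come from the next lemma. In them $F(x)=x_1$ and $t=1$, we write $p=\pi_0K$ and $T=T_1$, and the torus is divided into $n=L^d$ cells with

$$L=\lceil24N^{1/d}\rceil .$$

**Lemma 4.2.** *Give the cells independent, identically distributed labels $a_Q$. Suppose that:*

*(i) the likelihood $g$ on $Q$ depends on the labels only through $a_Q$;*

*(ii) the answer to a query at $x$ depends on the labels only through those of the cell of $x$ and its $3^d-1$ neighbours;*

*(iii) there are sets $A,A'$ such that changing any one label from a value in $A'$ to a value in $A$ does not decrease $g$ anywhere, and increases $\int g$ by at least $s$.*

*Put $\theta=P(a_Q\in A)\,P(a_Q\in A')$. Then every estimate $T$ based on $N$ queries satisfies*

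$$E\Big|\int(F-T)\,g\,p\Big|\ge\frac{\varepsilon s}{60}\,\frac{n\theta}{\sqrt{1+n\theta}} .$$

*Proof.* Fix the internal randomness of the filter, and at each query disclose the $3^d$ labels in (ii). Each query depends only on labels disclosed earlier. Conditionally on the whole record, $T$ is therefore fixed, and the undisclosed labels are independent with their original law.

At most $3^dN\le n/8$ labels are disclosed. The cells containing a point with $|x_1-T|<1/8$ form a fraction at most $1/4+2/L\le1/3$. So there are at least $n/2$ undisclosed cells on which $F-T$ has constant sign and modulus at least $1/8$. Condition also on the labels of all the other cells.

Let $Z=\int(F-T)gp$, and let $Z'$ be the same integral with the remaining labels drawn afresh. Then $Z-Z'=\sum_Q\Delta_Q$, with independent symmetric terms. By (iii) and $p\ge\varepsilon$, we have $|\Delta_Q|\ge\varepsilon s/8$ whenever the old label is in $A$ and the new one in $A'$. The number $B$ of such cells is binomial with mean $\nu\ge n\theta/2$. Khintchine's inequality gives

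$$2E|Z|\ge E|Z-Z'|\ge\frac1{\sqrt3}\,E\Big(\sum_Q\Delta_Q^2\Big)^{1/2}\ge\frac{\varepsilon s}{8\sqrt3}\,E\sqrt B .$$

By Hölder's inequality, $E\sqrt B\ge(EB)^{3/2}/(EB^2)^{1/2}\ge\nu/\sqrt{1+\nu}$. The claim follows because $32\sqrt3<60$. □

*Proof of the lower bound in Theorem 4.1.* We hide a few broad plateaus among many narrow peaks that are slightly higher. A long search then finds only the narrow peaks.

Put $\kappa=\max\{1,(d\delta^2L^2)^{-1}\}$. For a closed set $U\subset\mathcal X$ let

$$b_U(x)=\exp\big(-\kappa L^2\operatorname{dist}(x,U)^2/2\big),\qquad b_\emptyset=0,$$

where the distance is Euclidean. The *block* of a cell is the closed concentric cube of side $1/(4L)$. Label each cell *active* independently with probability

$$\theta_1=\tfrac12\max\{\kappa^{-d/2},1/n\}.$$

Let $U$ be the union of the blocks of the active cells, and let $D$ be the set of vertices of the grid. Define

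$$g=\max\big\{e^{-\kappa/128},\ e^{-1/256}\,b_U,\ b_D\big\}. \tag{10}$$

If $\kappa=1$, then $e^{-1/128}\le g\le1$, and (8) holds. Otherwise the periodic extension of $g$ is a supremum of a constant and Gaussian functions of variance $d\delta^2$, and (8) holds again.

Outside its own cell, the contribution of a block is below $e^{-\kappa/128}$. This gives (i). A query with $\lambda\le1/L$ sees only neighbouring cells. If $\lambda>1/L$, the maximizers are the points of $D$ in the ball, whatever the labels are. This gives (ii).

Activating a cell raises $g$ on its block from $e^{-\kappa/128}\le e^{-1/128}$ to $e^{-1/256}$. So (iii) holds with

$$s=s_0/n,\qquad s_0=4^{-d}(e^{-1/256}-e^{-1/128}),$$

and $\theta=\theta_1(1-\theta_1)\ge1/(4n)$. Moreover,

$$E\int g\le e^{-\kappa/128}+\theta_1+\int b_D, \tag{11}$$

and this is at most $C\theta$, since $\int b_D\le(2\pi/\kappa)^{d/2}$.

The worst-case error is at least its average over the labels with weight $\int gp$. By Lemma 4.2 it is therefore at least

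$$\frac{E|\int(F-T)gp|}{E\int gp}\ge\frac{c\,n^{-1}\sqrt{n\theta}}{\theta}=\frac{c}{\sqrt{n\theta}}. \tag{12}$$

The right side is at least $c\min\{1,\kappa^{d/4}n^{-1/2}\}$. Finally, $n\asymp N$ and $\kappa^{d/4}\asymp1+\delta^{-d/2}n^{-1/2}$. □

LS-N-IPS uses one search length throughout. The next theorem shows how that length has to be chosen.

**Theorem 4.3.** *Assume (1). There is $c>0$ with the following property. Let $0<\delta\le1/2$, and let every query of a filter be an evaluation or a search of one fixed length $\lambda\in[0,1/2]$. If its budget satisfies*

$$N\le c\,\min\Big\{\lambda^{-d}+(\lambda/\delta)^d,\ \big(\delta^2\log(1/\delta)\big)^{-d/2}\Big\},$$

*then its error for $F(x)=x_1$ is at least $c$ for some $g_1\in\mathcal G_\delta$.*

*Proof.* Use (10) with $\theta_1=1/(2n)$ and a different set $D$. Recall that $L\le25N^{1/d}$. For small $c$, the second bound on $N$ gives $L\le1/\delta$ and

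$$\kappa=(d\delta^2L^2)^{-1}\ge128\,d\log(1/\delta)\ge128\log n.$$

Thus $e^{-\kappa/128}\le1/n$.

If $\lambda\le\sqrt\delta$, then $N\le2c\lambda^{-d}$, so $\lambda\le1/L$ for small $c$. Take $D=\emptyset$. Conditions (i)–(iii) hold as before.

If $\lambda>\sqrt\delta$, then $N\le2c(\lambda/\delta)^d$. Take for $D$ a regular grid of $\lceil1/(2\lambda)\rceil^d\le\lambda^{-d}$ points. Every ball of radius $\lambda$ meets $D$, so the searches do not depend on the labels and (ii) holds. For small $c$,

$$\int b_D\le\lambda^{-d}(2\pi d\delta^2)^{d/2}\le s_0/(2n).$$

Activating a cell raises $g$ on its block by at least $e^{-1/256}-e^{-1/128}-b_D$. So (iii) holds with $s=s_0/(2n)$.

In both cases $n\theta\asymp1$, and (11) is at most $C/n$. Hence (12) bounds the error below by a constant. □

Taking $\lambda=0$ shows that no filter without search improves on the budget $\delta^{-d}$ of N-IPS by more than a logarithmic factor. The theorem also shows that a small error with budget $O(\delta^{-d/2})$ forces $\lambda\asymp\sqrt\delta$ as $\delta\to0$.

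## 5. RESULTS FOR SMOOTH SENSORS

Now let the observations be generated by the model

$$Y_t=h_t(X_t)+\delta V_t,$$

where the $V_t$ are standard Gaussian vectors in $\mathbb R^m$, independent of each other and of the state. Fix an integer $r\ge1$. Let $\mathcal H$ be the set of $C^r$ maps $h:\mathcal X\to\mathbb R^m$ whose partial derivatives of order at most $r$ have Euclidean norm at most one. No rank or injectivity condition is imposed.

The filter knows $r$ and $\delta$ and receives $Y_t$. It learns about $h_t\in\mathcal H$ through queries, which now also return the value of $h_t$ at the point found. Define

$$\mathcal R^{\rm ls}(N,\delta)=\sup_{|F|\le1}\ \inf\ \sup_{h_1,h_2,\ldots\in\mathcal H}\ \sup_{t\ge1}E|T_t-\pi_t(F)| .$$

The infimum is over filters with budget $N$, and the expectation includes the observations. Let $\mathcal R^{\rm ev}$ be the same quantity for filters that make only evaluations. Put

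$$\psi_k(\rho)=\begin{cases}\rho,&\rho\le1,\\ \rho^{k/2},&\rho>1,\end{cases}\qquad\quad \mathcal E_k(N,\delta)=\min\Big\{1,\ \frac{\psi_k(N^{-r/d}/\delta)}{\sqrt N}\Big\}.$$

**Theorem 5.1.** *For every $\pi_0$, every $K$ satisfying (1), and all $N\ge1$ and $0<\delta\le1/2$,*

$$\mathcal R^{\rm ls}(N,\delta)\asymp\mathcal E_{\min(m,d)}(N,\delta),\qquad\quad\mathcal R^{\rm ev}(N,\delta)\asymp\mathcal E_m(N,\delta).$$

*The constants in the first relation depend only on $d,r,\varepsilon$. Those in the second may also depend on $m$. Both rates are attained by SG-N-IPS, and both lower bounds already hold for $F(x)=x_1$.*

*Proof of the upper bounds.* Consider one time step and drop its index. Let $\varphi_a$ be the density of $\mathcal N(0,a^2I)$ on $\mathbb R^m$, so that $g(x)=\varphi_\delta(y-h(x))$. Regard $g$, $q$ and $\hat g$ as functions of $(x,y)$, and put

$$I_1=\sup_x\int q\,dy,\qquad I_2=\sup_x\int\frac{(g-\hat g)^2}{q}\,dy .$$

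By (1), the density of the observation is at most $\varepsilon^{-1}\int g\,dx$. This cancels the denominator of $\sigma$, and Cauchy–Schwarz gives $E\sigma\le\varepsilon^{-1}\sqrt{I_1I_2}$. In view of Theorem 3.1, it suffices to bound $I_1I_2$ uniformly over $\mathcal H$.

In each cell use coordinates $u\in[0,1]^d$. Evaluate $h$ on a fixed product grid of $M=r^d$ nodes. Let $P$ be the interpolating polynomial of degree less than $r$ in each variable, and put $R=h-P$. Then

$$|R(u)|\le\eta,\qquad|R(u)-R(u')|\le\eta|u-u'|,\qquad\eta=C_0(d,r)L^{-r}. \tag{13}$$

Indeed, interpolation reproduces the Taylor polynomial of $h$ of degree $r-1$. The Taylor remainder and its first derivatives in $u$ are $O(L^{-r})$. The same holds for the interpolant of the remainder, which is a combination of $M$ of its values with fixed scalar polynomials as coefficients.

*Case 1: $\eta\le\delta$.* Take $q=\hat g=\varphi_\delta(y-P(x))$. Then $I_1=1$ and

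$$I_2=\sup_x\big(e^{|R(x)|^2/\delta^2}-1\big)\le2(\eta/\delta)^2 .$$

*Case 2: $\eta>\delta$, without search.* Take $\hat g=0$ and $q=\varphi_\eta(y-P(x))$. Again $I_1=1$. Substitute $y=h(x)+\delta v$ and use $|\delta v+R|^2/(2\eta^2)\le\frac34|v|^2+\frac32$. This gives

$$I_2\le(\eta/\delta)^m(2\pi)^{-m/2}\int e^{3/2-|v|^2/4}\,dv=e^{3/2}\,2^{m/2}(\eta/\delta)^m .$$

*Case 3: $\eta>\delta$, with search.* One search per cell gives $G_Q(y)=\max_{\bar Q}g$. Let $\Pi$ be the orthogonal projection onto the span of the $M$ values of $h$ at the nodes of $Q$. Its rank is at most $M$, and $\Pi P=P$. For $x\in Q$ take $\hat g=0$ and

$$q=G_Q(y)\,\exp\big(-|\Pi y-P(x)|/\eta\big).$$

We claim that $I_2\le C$ and $I_1\le C(\eta/\delta)^d$, with $C$ depending only on $d$ and $r$.

Rescale the observations so that $\delta=1$ and $\eta>1$, and let $V$ be standard Gaussian in $\mathbb R^m$. Since $g\le G_Q$,

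$$\int\frac{g^2}q\,dy\le E\exp\big(|\Pi R(x)+\Pi V|/\eta\big)\le Ee^{1+|\Pi V|}\le C .$$

To bound $I_1$, fix $x\in Q$ and put $J=\lceil\eta\rceil$. Partition $\bar Q$ into pieces according to the integer parts of $Ju_1,\ldots,Ju_d$ and of the coordinates of $P(u)-P(x)$ in an orthonormal basis of the range of $\Pi$. Choose a point $u_B$ in each piece $B$. For $u\in B$,

$$\|u-u_B\|_\infty\le1/J,\qquad|P(u)-P(u_B)|\le\sqrt M .$$

Write $y=h(u_B)+v$. For $u\in B$ we then have

$$\varphi_1(y-h(u))\le\varphi_1(v)\exp\big(\sqrt M\,|\Pi v|+\langle v,R(u)-R(u_B)\rangle\big).$$

Also $|\Pi y-P(x)|\ge|P(u_B)-P(x)|-\eta-|\Pi v|$. Bounding the maximum over $\bar Q$ by the sum of the suprema over the pieces, we obtain

$$\int q\,dy\le\sum_Be^{1-|P(u_B)-P(x)|/\eta}\,Ee^{H_B(V)}, \tag{14}$$

where

$$H_B(v)=(\sqrt M+1)|\Pi v|+\sup_{u\in B}\langle v,R(u)-R(u_B)\rangle .$$

We use two standard facts (Boucheron et al., 2013). By the Sudakov–Fernique inequality, the expected supremum of a centred Gaussian process is at most that of any centred Gaussian process whose increments have larger variances. By Gaussian concentration, $Ee^{H(V)}\le e^{EH(V)+\Lambda^2/2}$ for every $\Lambda$-Lipschitz function $H$.

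By (13), the process inside the supremum in $H_B(V)$ can be compared with $\langle V',J(u-u_B)\rangle$, where $V'$ is standard Gaussian in $\mathbb R^d$. Hence $EH_B(V)\le(\sqrt M+1)\sqrt M+d$. The Lipschitz constant of $H_B$ is at most $\sqrt M+1+\sqrt d$. So $Ee^{H_B(V)}\le C$, whatever $m$ is.

It remains to count the pieces. Let $j\ge1$ be an integer. The pieces with $|P(u_B)-P(x)|<j\eta$ are distinguished by the signs of the polynomials

$$Ju_i-\ell,\qquad(P(u)-P(x))_i-\ell,\qquad\ell\in\mathbb Z,\quad|\ell|\le jJ+1.$$

There are at most $CjJ$ of these, each of degree at most $dr$ in $d$ variables. Any $w$ real polynomials of degree at most $dr$ in $d$ variables realize at most $C(d,r)w^d$ sign patterns in $\{-,0,+\}^w$ (Pollack and Roy, 1993). So there are at most $C(jJ)^d$ such pieces, and (14) gives

$$I_1\le C\sum_{j\ge1}(jJ)^de^{-j}\le C\eta^d .$$

This proves the claim.

For $\mathcal R^{\rm ev}$, and for $\mathcal R^{\rm ls}$ when $m\le d$, use Cases 1 and 2. For $\mathcal R^{\rm ls}$ when $m>d$, use Cases 1 and 3. In each case $\sqrt{I_1I_2}\le C\psi_k(\eta/\delta)$ for the stated $k$, and $\eta\asymp N^{-r/d}$.

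The algorithm makes at most $M+2$ queries per particle, so we run it with $\lfloor N/(M+2)\rfloor$ particles. If $N<M+2$, then $\mathcal E_k$ is bounded below and the estimate $0$ suffices. □

*Proof of the lower bounds.* Let $k=\min(m,d)$ if searches are allowed, and $k=m$ otherwise. We use sensors whose last $m-k$ coordinates vanish. The corresponding observations are pure noise and can be counted as internal randomness of the filter. So we may assume $m=k$. Constants may now depend on $d,r,\varepsilon,k$.

Use the cells of Lemma 4.2, with labels $a_Q$ uniform on $[-1,1]^k$. Fix smooth maps $\chi$ and $\omega$ with disjoint compact supports in $(0,1)^d$, as follows:

- The function $\chi$ takes values in $[0,1]$ and equals one on a small cube.
- If searches are allowed, $\omega$ takes values in $\mathbb R^k$ and its range contains $[-1,1]^k$. This is possible because $k\le d$. Otherwise $\omega=0$.

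On the cell $Q$ put

$$h(u)=c_1L^{-r}\big(\omega(u)+a_Q\,\chi(u)\big),$$

with $c_1$ so small that $h\in\mathcal H$ for all labels.

Fix an observation $y$. Condition (i) of Lemma 4.2 is clear, and so is (ii) for queries with $\lambda\le1/L$. If searches are allowed, $h$ takes all of its values in every cell. Every cell therefore contains a global maximizer of the likelihood. Since the nearest maximizer is returned, $S_\lambda(x)=S_{1/L}(x)$ for all $\lambda\ge1/L$. Thus (ii) holds for every query.

Rescale so that $\delta=1$. The sensor becomes $\rho(\omega+a_Q\chi)$, where $\rho=c_1L^{-r}/\delta\asymp N^{-r/d}/\delta$. Given the labels, the observation has density $\int g\,p\,dx$. The error averaged over the labels is therefore

$$\int E\Big|\int(F-T)\,g\,p\,dx\Big|\,dy. \tag{15}$$

Inside this integral $y$ is fixed and the labels have their original independent law, so Lemma 4.2 can be applied for each $y$.

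Let $y\in[1+\rho/2,\,2+\rho]^k$, and put $\ell_j=\min(\rho,y_j-1)$. Take $A'=[-1,0]^k$ and

$$A=\big\{a:\ \ell_j-\tfrac14\min(1,\rho)\le\rho a_j\le\ell_j\ \text{ for all }j\big\}.$$

For $a\in A$ we have $1/4\le a_j\le1$ and $1\le y_j-\rho a_j\le9/4$. It follows that $\theta=(16\max(1,\rho))^{-k}$. For $a\in A$ and $a'\in A'$, at every point of the cell,

$$\varphi_1(y-\rho a\chi)\ge\varphi_1(y)\ge\varphi_1(y-\rho a'\chi).$$

Where $\chi=1$, the difference between the two outer terms is at least

$$\varphi_1(y-\rho a)-\varphi_1(y)\ge\varphi_1(y-\rho a)\,(1-e^{-\rho/4})\ge c\min(1,\rho).$$

Outside the support of $\chi$ the likelihood does not depend on the label. So (iii) holds with $s=c\min(1,\rho)/n$.

The chosen set of $y$ has volume $(1+\rho/2)^k\ge c/\theta$. Hence (15) is at least

$$\frac c\theta\cdot\frac{\min(1,\rho)}n\cdot\frac{n\theta}{\sqrt{1+n\theta}}=\frac{c\min(1,\rho)}{\sqrt{1+n\theta}}\ge c'\min\Big\{1,\frac{\psi_k(\rho)}{\sqrt n}\Big\}.$$

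Since $n\asymp N$, the proof is complete. □

For a sufficiently small fixed error, Theorem 5.1 gives a required budget of order $\delta^{-kd/(d+rk)}$, which yields the last two rows of the table. Without search, the exponent increases to $d/r$ as $m$ grows. With search it stops at $d/(r+1)$, and the algorithm uses a search length of order $\delta^{1/(r+1)}$. In the limit of many measurements, search thus lowers the exponent as much as one more derivative of the sensor would.

The upper bounds do not need exact searches. If each search returns a point of its ball whose likelihood is within a factor $\Gamma$ of the maximum, the guide decreases by a factor of at most $\Gamma$. Then $\sigma_t$ grows by a factor of at most $\sqrt\Gamma$.

The lower bounds were proved at $t=1$. They hold at any other prescribed time as well, since the earlier likelihoods can be taken constant.

## 6. RELATED WORK

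Several filters combine sampling with optimization. Torma and Szepesvári (2006) correct local moves by importance weights, and Chorin et al. (2010) build proposals by solving equations for the particle positions. Akyildiz and Míguez (2020) show that uncorrected moves preserve the rate $N^{-1/2}$ if they are rare or small enough. Zhumekenov et al. (2026) construct filters that are robust to vanishing noise for linear sensors. These papers study particular algorithms and do not determine the best error attainable with a search.

The components of SG-N-IPS are known. Guiding particles by the new observation is the idea behind the auxiliary filter of Pitt and Shephard (1999). Upper bounds over regions serve as envelopes in the samplers of Dymetman et al. (2012) and Maddison et al. (2014). The proof of Theorem 3.1 follows Del Moral and Guionnet (2001) and Le Gland and Oudjane (2004).

The closest minimax results concern a single step and evaluations only. The rate $N^{-r/d-1/2}$ in the branch $\rho\le1$ of Theorem 5.1 is the integration rate of Bakhvalov (1959), whose method of random bumps also underlies Lemma 4.2. Mathé and Novak (2007) prove that simple importance sampling is optimal for densities with a bounded ratio of maximum to minimum. Holzmüller and Bach (2023) show that roughly $B^{d/r}$ evaluations are needed for densities $e^f$ with $\|f\|_{C^r}\le B$. The case $\lambda=0$ of Theorem 4.3 is a bound of that type.

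Stuart and Teckentrup (2018) bound the error of a posterior by that of a surrogate sensor. Such a bound becomes useful once the surrogate error is below the noise level, which in $\mathcal H$ takes on the order of $\delta^{-d/r}$ evaluations. Theorem 5.1 shows that on data from the model a smaller power of $1/\delta$ suffices, and identifies it.

As for searches, a square-root trade-off like that of Theorem 4.1 occurs when the size of a hidden set is estimated by asking whether intervals meet it (Ron and Tsur, 2016). Talwar (2019) gives computational separations between sampling and optimization. Case 3 in Section 5 borrows two ideas. Covering the image of a smooth map by splitting off a polynomial is due to Yomdin (1987). Bounds on the integral of a maximized Gaussian likelihood by coverings and Gaussian widths are developed by Mourtada (2023). To our knowledge, the rates with search, the restriction on the search length, and the branch $\rho>1$ of the rate without search are new.

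## 7. CONCLUSIONS

The value of the search operator of LS-N-IPS was determined in a query model with mixing dynamics. For arbitrary likelihoods with peaks of a given width, it reduces the required budget to its square root, up to a logarithmic factor, and no filter can do better. For smooth sensors in Gaussian noise, on data from the model, it improves the minimax rate exactly when $m>d$. Visual tracking, the application of Torma and Szepesvári, is a problem with $m>d$.

The results concern queries, and do not bound running time. A search built from black-box evaluations is subject to the bounds for evaluations, so the further saving needs a search that exploits some structure of the likelihood. The constants depend on $d$, and assumption (1) remains. It would be of interest to weaken (1), and to find the long-run rate when the sensor stays fixed and can be learned from one step to the next.
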